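\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\lb}{\underline b}
\newcommand{\ub}{\overline b}

\begin{document}
\title{The Distribution of Efficiency in First Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The efficiency of a single-item auction is the winner's value divided by the highest value. We determine, up to weak limits, exactly which distributions this random variable can have in a Bayes-Nash equilibrium of the first price auction, for risk-neutral bidders with independent private values of finite mean. They are the distributions produced by one bidder of known value facing a large fringe of weak bidders, and they have a closed form. No others arise if we condition on who has the highest value, or weight outcomes by a nondecreasing function of that value.

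Three tight guarantees follow. For every $p\in(0,1)$, efficiency exceeds $pe^{1-p}$ with probability at least $1-p$. The expected ratio of the highest value to the winner's value is at most $2$. Expected efficiency is at least $1-1/e^2$; weighted by the highest value, this is the theorem of \citet{JL23}. With correlated values the first guarantee fails for every $p$, and the expectation in the second can be infinite. We also characterize the distributions that can occur at a given quantile of the highest-valued bidder, which gives the optimal form of a bound of \citet{HTW18}.
\end{abstract}

\section{Introduction}

A price of anarchy theorem certifies that an auction allocates well without identifying its equilibria. For the first price auction with independent values, the best certificate on average is now known. Let $W$ be the winner's value and $V$ the highest value. The lower bound on $\E[W]/\E[V]$ rose from $1-1/e$ \citep{ST13} to $.743$ \citep{HTW18} and then to $1-1/e^2$, which is tight \citep{JL23}.

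A ratio of expectations is governed by the most valuable profiles, however rare they are. It does not say how often the item is badly misallocated, or whether the losses fall on a particular bidder. The argument of \citet{HTW18} points toward these finer questions. It fixes the \emph{rightful winner}, the bidder $\iota$ with the highest value, and asks how low the value of someone who outbids her can be. We pursue this viewpoint and find all possible distributions of the \emph{efficiency} $R=W/V$.

The answer is explicit. Let $G$ be a distribution on $[0,1]$ with quantile function $r$, and put
\begin{equation}\label{eq:theta}
\beta(x)=\frac1x\int_0^x r(y)\,dy,\qquad \theta(x)=\frac{r(x)-\beta(x)}{1-\beta(x)},
\end{equation}
with $0/0=0$. Draw $x$ uniformly from $(0,1)$. Output $r(x)$ with probability $\theta(x)$, and output $1$ otherwise. We call the distribution of the output the \emph{fringe law} $\Fr(G)$.

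\begin{theorem}\label{thm:main}
Consider single-item first price auctions with risk-neutral bidders whose private values are independent, nonnegative and of finite mean.
\begin{enumerate}
\item[(a)] In every Bayes-Nash equilibrium, the law of $R$ is a fringe law. This remains true if probabilities are reweighted in proportion to $g_\iota(V)$, for any nondecreasing functions $g_1,\dots,g_n\ge0$ with $0<\E[g_\iota(V)]<\infty$.
\item[(b)] Every fringe law is a weak limit of laws of $R$ in equilibria in which $V$ and $\iota$ are constant, with a growing number of bidders and under any tie-breaking rule.
\end{enumerate}
\end{theorem}

The weights allow us to condition on the identity of the rightful winner, to condition on $V\ge t$, or to count each sale in proportion to its value. The theorem turns worst-case questions about $R$ into optimization problems over one distribution $G$. We solve three of them.

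\begin{corollary}\label{cor:constants}
In the setting of Theorem~\ref{thm:main}(a), with or without reweighting,
\begin{enumerate}
\item[(i)] $\Pr[R\le pe^{1-p}]\le p$ for every $p\in(0,1)$;
\item[(ii)] $\E[1/R]\le2$;
\item[(iii)] $\E[R]\ge1-1/e^2$.
\end{enumerate}
Each bound is tight, the first for every $p$.
\end{corollary}

For example, the worst-case median efficiency is $\sqrt e/2\approx.824$. With $g_i(v)=v$ for all $i$, part (iii) is the bound of \citet{JL23}. Putting weight on one bidder only shows that their bound holds separately on the sales that each bidder ought to win. Independence matters more here than for the ratio of expectations: with correlated values, $\E[1/R]$ can be infinite.

We also solve the problem one type at a time. For a law on $[0,1]$ with quantile function $\rho$ and mass $p$ on $[0,1)$, let $\Delta(z)=(1-p+z)\rho(z)-z$. For $q\in[0,1)$, call the law \emph{$q$-feasible} if
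\begin{equation}\label{eq:feasible}
\Delta>0\text{ on }(0,p)\qquad\text{and}\qquad\int_0^p\frac{1-\rho(z)}{\Delta(z)}\,dz\le\ln\frac1q ,
\end{equation}
where $\ln(1/0)=\infty$.

\begin{theorem}\label{thm:type}
In the setting of Theorem~\ref{thm:main}, fix an equilibrium and a bidder $i$. Condition on $i$'s value $v$, on her bid, and on $\iota=i$. Almost surely the conditional law of $R$ is $q$-feasible for $q=\Pr[v_i<v]$. Conversely, every $q$-feasible law is a weak limit of such conditional laws, for types of positive probability with the same $q$. In particular, for $w\in(0,1)$ and $Q=\ln(1/q)$,
\begin{equation}\label{eq:typebounds}
\Pr[R\le w\mid v_i=v,\ \iota=i]\le\frac{(1-q)w}{1-qw},\qquad
\E[R\mid v_i=v,\ \iota=i]\ge1-\max_{T>0}\frac{Te^{-T}}{1+T/Q},
\end{equation}
and both bounds are tight for every $q$ and $w$.
\end{theorem}

At $q=0$ the second bound is $1-1/e$. Hence the monotonicity of the weights in Theorem~\ref{thm:main} cannot be dropped.

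\subsection{Approach}

A weak rival outbids the rightful winner only if he shades his bid very little. He does so only at prices where the rightful winner's own bid distribution rises quickly. Above quantile $q$ that distribution can rise by a factor of at most $1/q$. Condition \eqref{eq:feasible} is the exact form of this budget.

Averaging Theorem~\ref{thm:type} over types is lossy, since different types need different worst cases. To prove Theorem~\ref{thm:main}, we split the pairs (type of the rightful winner, price) into monotone paths, and truncate each path at all scales. Along a truncated path the ratio of the winner's value to the rightful winner's value may go up and down. We show that sorting these ratios yields a fringe law with at least as much mass below every efficiency level. The CDF of $\Fr(G)$ is concave in $G$, so the paths can be merged into a single fringe law. Finally, a fixed point argument shows that any law that stochastically dominates a fringe law is itself one.

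\subsection{Structure}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelims} gives the model. Section~\ref{sec:warmup} constructs the auctions behind Theorem~\ref{thm:main}(b) and develops the properties of fringe laws. Sections~\ref{sec:type}, \ref{sec:main} and~\ref{sec:constants} prove Theorem~\ref{thm:type}, Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:constants}. Two constructions are left to the appendix.

\section{Related Work}\label{sec:related}

That asymmetric bidders can make the first price auction inefficient was noticed by \citet{V61}. \citet{ST13} proved the $1-1/e$ guarantee by smoothness, and \citet{S14} showed it to be tight for correlated values.

Our starting point is \citet{HTW18}, who first used independence to beat $1-1/e$. We take from them the conditioning on the rightful winner's type, the formula for her rivals' bids under this conditioning, and the role of her quantile. They prove a lower bound on the conditional expectation in \eqref{eq:typebounds}. At $q=1/2$ their bound is about $.72$, and the tight one is about $.82$.

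Auctions with one strong bidder and many weak ones were used as examples by \citet{HHT14}. \citet{JL23} proved that they are the worst case for $\E[W]/\E[V]$, through reductions that track this one number. We use their structural results on equilibria. \citet{CJLT26} recently gave a short proof of the $1-1/e^2$ bound. We borrow two of their ideas: bounding every winner's value by one function of the price, and using the stochastic monotonicity of values in a cutoff on bids. Their argument relies on an integrand that increases with the highest value, and the corresponding integrand for a tail probability does not. The truncation, sorting and merging steps are our replacement.

Other recent work studies expected welfare with nearly independent values \citep{T26} or with large supply \citep{HSV26}. The difference between a ratio of expectations and an expected ratio has been studied for prophet inequalities by \citet{E23}. We know of no earlier characterization of the law of $R$, and no earlier tight bound on its quantiles.

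\section{Technical Preliminaries}\label{sec:prelims}

One item is sold to $n\ge2$ bidders. The values $v_i\ge0$ are independent, with CDFs $F_i$ and finite means. Atoms are allowed. Each bidder submits a bid $b_i\ge0$, which may depend on her value and on private randomness. A highest bidder wins and gets utility $v_i-b_i$, and the others get zero. Ties are broken by any rule, possibly random, that depends only on the bids. In a Bayes-Nash equilibrium each bidder best responds at every value in her support.

The rightful winner $\iota$ is the lowest-numbered bidder with value $V$. We set $R=1$ if $V=0$. The quantile function of a law $\mu$ on $[0,1]$ is $z\mapsto\inf\{w:\mu[0,w]>z\}$. For values we use $F_i^{-1}(u)=\inf\{y:F_i(y)\ge u\}$.

Fix an equilibrium and let $B_i$ be the CDF of $b_i$. Let $\lb$ and $\ub$ be the endpoints of the support of the winning bid, and let $J=(\lb,\ub)$. The following lemma is the only result about auctions that our proofs take from elsewhere. It is due to \citet[Section~2]{JL23}, and appears in this form in \citet[Propositions~2--4]{CJLT26}.

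\begin{lemma}\label{lem:structure}
Each $B_i$ is locally absolutely continuous on $(\lb,\infty)$. Write $h_i=B_i'/B_i$, $h=\sum_ih_i$ and $h_{-i}=h-h_i$. There are right-continuous functions $\varphi,\varphi_1,\dots,\varphi_n$ on $J$ such that:
\begin{enumerate}
\item[(a)] almost everywhere on $J$, $h_{-i}>0$, $\varphi_i(b)=b+1/h_{-i}(b)$ and $\varphi(b)=b+1/h(b)$;
\item[(b)] $\varphi$ is nondecreasing, and $b<\varphi(b)\le\varphi_i(b)$ on $J$;
\item[(c)] for each $b\in J$, almost surely, $b_i\le b$ implies $v_i\le\varphi_i(b)$, and $b_i>b$ implies $v_i\ge\varphi_i(b)$;
\item[(d)] almost surely, $v_i=\varphi_i(b_i)$ if $b_i>\lb$, and $W=V$ if the winning bid is $\lb$.
\end{enumerate}
\end{lemma}

Now fix a bidder $i$ and let $\tau=\max_{j\ne i}b_j$. Let $\gamma_j(v)$ be $\Pr[v_j<v]$ for $j<i$ and $\Pr[v_j\le v]$ for $j>i$. Let $\mathcal E(v)$ be the event that $i$ would be the rightful winner with value $v$. It has probability $\gamma(v)=\prod_{j\ne i}\gamma_j(v)$. For $b\in J$ define
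\[
A(b,v)=\prod_{j\ne i}\min\{B_j(b),\gamma_j(v)\},\qquad
k(b,v)=\sum_{j\ne i}h_j(b)\,\ind{B_j(b)<\gamma_j(v)}\le h_{-i}(b).
\]

\begin{lemma}\label{lem:cond}
\begin{enumerate}
\item[(a)] For $b\in J$, $\Pr[\mathcal E(v),\ \tau\le b]=A(b,v)$. This is locally absolutely continuous in $b$, with derivative $A(b,v)k(b,v)$ almost everywhere.
\item[(b)] For $b\in J$ and every $y$, $\Pr[v_i\le y,\ b_i\le b]=\min\{F_i(y),B_i(b)\}$.
\item[(c)] Almost surely, if $\iota=i$ and $R<1$, then $\tau\in J$, $\tau>b_i$ and $W\ge\varphi(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:structure}(c), for every bidder $j$ the events $\{b_j\le b\}$ and $\{v_j\le v\}$ are nested up to null sets. So are $\{b_j\le b\}$ and $\{v_j<v\}$. With independence and the product rule, this gives (a) and (b).

In (c) a rival of $i$ wins, so $\tau$ is the winning bid. Lemma~\ref{lem:structure}(d) gives $\tau>\lb$. Bids have no atoms above $\lb$, so almost surely $\tau\ne b_i$ and $\tau\ne\ub$. The winner $j$ has value $\varphi_j(\tau)\ge\varphi(\tau)$.
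\end{proof}

\section{Warmup: One Strong Bidder and a Fringe}\label{sec:warmup}

We first show where fringe laws come from. Call $G$ \emph{simple} if it has finite support in $[0,1)$ and an atom of mass $a\in(0,1)$ at zero. For simple $G$, the function $\beta$ increases strictly from $0$ to $\lambda=\beta(1)<1$ on $[a,1]$. Let $x(b)$ be its inverse, and for $b\in[0,\lambda]$ put
\[
L(b)=\frac{1-\lambda}{1-b},\qquad H(b)=\frac{x(b)}{L(b)}=\frac1{1-\lambda}\int_0^{x(b)}(1-r(y))\,dy.
\]
Both functions increase to $1$. Given $n\ge1$ and $\eta\in(0,\frac12]$, the \emph{fringe auction} has $n+1$ bidders.
\begin{itemize}
\item The strong bidder has value $\eta+1$. She bids $\eta+b$, where $b$ has CDF $HL^{1/n}$.
\item Each weak bidder draws $b$ from the CDF $L^{1/n}$. If $b>0$, he has value $\eta+r(x(b))$ and bids $\eta+b$. If $b=0$, his value is uniform on $[0,\eta]$ and he bids his value.
\end{itemize}
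These joint laws of values and bids specify the priors and the mixed strategies. The shift $\eta$ serves only to remove ties.

\begin{lemma}\label{lem:fringe}
These strategies are an equilibrium under every tie-breaking rule. As $n\to\infty$ and $\eta\to0$, the law of $R$ converges weakly to $\Fr(G)$.
\end{lemma}

\begin{proof}
No one gains by bidding above $\eta+\lambda$. The strong bidder gets $(1-b)L(b)=1-\lambda$ from each bid $\eta+b$ with $b\in[0,\lambda]$. A bid $y\le\eta$ gives her $(1+\eta-y)(y/\eta)^n(1-\lambda)$. This is increasing in $y$, because her value is at least $2\eta$.

A weak bidder who bids $\eta+b$ with $b\in(0,\lambda]$ wins with probability $H(b)L(b)=x(b)$. If his value is $\eta+u$, he gets $(u-b)x(b)=\int_0^{x(b)}(u-r(y))\,dy$. For $u>0$ in the support of $G$, this is maximized, and is positive, where $r(x(b))=u$. Bidding $\eta$ is no better than the limit $b\downarrow0$, and lower bids never win. Types with value at most $\eta$ cannot get positive utility. So the strategies are an equilibrium.

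A weak bidder wins at price $\eta+b$ with density $HL^{1/n}L'=L^{1/n}x(b)/(1-b)$. Since $\beta'=(r-\beta)/x$, this density is $L^{1/n}\theta(x)$ in the variable $x$. In that event $R=(\eta+r(x))/(\eta+1)$, and otherwise $R=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Simple distributions are weakly dense, so it suffices to show that $\Fr$ is weakly continuous. A continuous function $\ell$ with $\ell(1)=0$ has expectation $\int_0^1\ell(r(x))\theta(x)\,dx$ under $\Fr(G)$. If $G_m\to G$, then $r_m\to r$ almost everywhere and $\beta_m\to\beta$. Almost everywhere, either $r<1$ and $\theta_m\to\theta$, or $r=1$ and $\ell(r_m)\to0$. Dominated convergence finishes the proof.
\end{proof}

We need three properties of fringe laws. For a finite measure $G$ on $[0,1]$ and $w\in[0,1)$, define
\begin{equation}\label{eq:Z}
X_G(w)=\int_{[0,w]}(1-s)\,dG(s),\qquad
Z_G(w)=\int_0^wX_G(s)\ln\frac{X_G(w)}{X_G(s)}\,\frac{ds}{(1-s)^2},
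\end{equation}
where the integrand is zero when $X_G(s)=0$. Exchanging the order of integration gives
\begin{equation}\label{eq:inner}
\int_0^w\frac{X_G(s)}{(1-s)^2}\,ds=\int_{[0,w]}\Big(\frac{1-s}{1-w}-1\Big)\,dG(s)=\frac{X_G(w)}{1-w}-G[0,w].
\end{equation}

\begin{lemma}[Sorting]\label{lem:sort}
Let $w<1$. Let $r:(0,M)\to[0,w]$ be a measurable function that carries Lebesgue measure to the restriction of $G$ to $[0,w]$, and define $\theta$ by \eqref{eq:theta}. Then $\int_0^M\theta\le Z_G(w)$, with equality if $r$ is nondecreasing. In particular, if $G$ is a distribution, then $Z_G$ is the CDF of $\Fr(G)$ on $[0,1)$.
\end{lemma}

\begin{proof}
Let $N(x)=\int_0^x(1-r)=x(1-\beta(x))$, which lies between $(1-w)x$ and $x$. Then $\theta=1-xN'/N$. Integrating by parts,
\[
\int_0^M\theta=M+\int_0^M\ln\frac{N(x)}{N(M)}\,dx .
\]
Replacing $r$ by its nondecreasing rearrangement keeps $N(M)$ and weakly increases every $N(x)$. It remains to prove equality for nondecreasing $r$.

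In that case $\ln(X_G(w)/X_G(s))$ is the integral of $N'/N$ over $\{x:r(x)>s\}$ whenever $X_G(s)>0$. Hence
\[
Z_G(w)=\int_0^M\frac{N'(x)}{N(x)}\int_0^{r(x)}\frac{X_G(s)}{(1-s)^2}\,ds\,dx .
\]
By \eqref{eq:inner}, the inner integral is $\int_0^x\big(\frac{1-r(y)}{1-r(x)}-1\big)dy=N(x)/N'(x)-x$. So $Z_G(w)=\int_0^M\theta$.
\end{proof}

\begin{lemma}[Merging]\label{lem:merge}
We have $Z_{cG}=cZ_G$ for $c\ge0$, and mass at $1$ does not affect $Z_G$. If $G=\int G_\alpha\,d\sigma(\alpha)$ is a finite measure, then $\int Z_{G_\alpha}(w)\,d\sigma(\alpha)\le Z_G(w)$.
\end{lemma}

\begin{proof}
$X_G$ is linear in $G$ and ignores mass at $1$. For each $s$ in \eqref{eq:Z}, apply the log-sum inequality $\int x\ln(y/x)\le(\int x)\ln(\int y/\int x)$.
\end{proof}

\begin{lemma}[Closure]\label{lem:closure}
Let $\mu$ and $G$ be distributions on $[0,1]$ with $\mu[0,w]\le Z_G(w)$ for all $w<1$. Then $\mu$ is a fringe law.
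\end{lemma}

The proof of Lemma~\ref{lem:closure} is in the appendix. Together, the last two lemmas show that fringe laws form a convex set.

\paragraph{Discussion.}
In a fringe auction $\theta\le r$, so a weak bidder with a very low value rarely wins. Correlation removes this protection, as the example of \citet{S14} shows. A strong bidder with value $1$ bids $0$ and wins ties. Two weak bidders share a common value with CDF $(1-\lambda)/(1-y)$ on $[0,\lambda]$, and both bid it. Neither can gain by deviating, and the strong bidder is indifferent among all bids in $[0,\lambda]$. Here $\Pr[R\le\lambda]=\lambda$, which violates Corollary~\ref{cor:constants}(i) for $\lambda=pe^{1-p}>p$. Also $R$ has density at least $1-\lambda$ near zero, so $\E[1/R]=\infty$.

\section{Efficiency Given the Rightful Winner's Type}\label{sec:type}

\begin{proof}[Proof of Theorem~\ref{thm:type}]
We prove \eqref{eq:feasible} and \eqref{eq:typebounds} here. The converse is in the appendix.

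Fix $i$'s value $v>0$ and bid $b_i$, with $\gamma(v)>0$, and let $b_0=\max\{b_i,\lb\}$. We may discard a null set of such pairs. So we assume that Lemma~\ref{lem:cond}(c) holds conditionally. We also assume that $\varphi_i(b)\ge v$ for all $b\in J$ above $b_0$, by Lemma~\ref{lem:structure}(c) at rational $b$ and right-continuity. For such $b$, the same lemma shows that types below $v$ bid at most $b$. Thus $B_i(b)\ge q$, and
\begin{equation}\label{eq:budget}
\int_{b_0}^{\ub}h_i(b)\,db\le\ln\frac1q .
\end{equation}

Let $\rho$ and $p$ describe the conditional law of $R$, and assume $p>0$. Let $L$ be the CDF of $\tau$ given $\mathcal E(v)$, and put $z(b)=L(b)-L(b_0)$. By Lemma~\ref{lem:cond}, $z'=Lk$ with $k=k(b,v)$, and $L(b_0)\le1-p$. So $z(b)$ takes every value in $(0,p)$.

Consider $b>b_0$ with $z=z(b)<p$, and write $\rho=\rho(z)<1$. Since $\varphi$ is nondecreasing, the event $R<\min\{1,\varphi(b)/v\}$ requires $b_0<\tau<b$. It therefore has conditional probability at most $z$, and so
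\[
b<\varphi(b)\le\rho v<v .
\]
For almost every $y\in(b_0,b)$ we have $k(y,v)\le h_{-i}(y)\le1/(v-y)$. Integrating gives $L(b_0)/L(b)\ge1-b/v$, that is, $L(b)\,b/v\ge z$. Since also $L(b)\le1-p+z$,
\[
0<L(b)(\rho-b/v)\le(1-p+z)\rho-z=\Delta(z).
\]
This proves the first half of \eqref{eq:feasible}. By Lemma~\ref{lem:structure}(a), for almost every such $b$,
\[
h_i=h_{-i}\,\frac{\varphi_i-\varphi}{\varphi-b}\ \ge\ k\,\frac{1-\rho}{\rho-b/v}\ \ge\ z'(b)\,\frac{1-\rho}{\Delta(z)}.
\]
Integrating and using \eqref{eq:budget} proves the second half.

It suffices to prove \eqref{eq:typebounds} for a $q$-feasible law, since we can then average over $i$'s bid. Let $\pi>0$ be its mass on $[0,w]$, and let $c=(1-\pi)w/(1-w)$. For $z<\pi$ we have $0<\Delta(z)/(1-\rho(z))\le c-z$. Hence $\pi\le c$ and $\ln\frac c{c-\pi}\le\ln\frac1q$. So $\pi\le(1-q)c$, which rearranges to the first bound. The law with mass $(1-q)w/(1-qw)$ at $w$ and the rest at $1$ is $q$-feasible and attains it.

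For the mean, put $T=-\ln(1-p)$, $t=\ln\frac{1-p+z}{1-p}$ and $y=(1-p+z)(1-\rho)/\Delta$. Then $\frac y{1+y}=e^t(1-\rho)$, and \eqref{eq:feasible} says $\int_0^Ty\,dt\le Q$. By Jensen's inequality,
\[
\int_0^p(1-\rho)\,dz=e^{-T}\int_0^T\frac y{1+y}\,dt\le\frac{Te^{-T}}{1+T/Q}.
\]
The constant $y=Q/T$ defines an increasing $\rho$ and gives equality. When $q=0$, let the constant tend to infinity. Tightness over equilibria now follows from the converse and the continuity of the first bound in $w$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{sec:main}

The next lemma handles one path. In its application, $v(b)$ is the rightful winner's value when the price is $b$. The point is that $v$ may grow with $b$, whereas in a fringe auction it is constant.

\begin{lemma}\label{lem:path}
Let $I\subseteq J$ be an interval with left endpoint $\lb$. Let $v,D:I\to[0,\infty)$ be nondecreasing, with $vD\le K$ on $I$. Let $f\ge0$ be measurable, with
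\[
f\le D'\quad\text{and}\quad(\varphi-b)f\le D\quad\text{almost everywhere on }I.
\]
Then $M_0=K-\int_Ivf$ is nonnegative. Let $G$ be the image of the measure $vf\,db$ under $\min\{1,\varphi/v\}$, plus an atom of mass $M_0$ at zero. Then $G$ has mass $K$, and for every $w<1$,
\[
\int_I\ind{\varphi\le wv}\,\frac{\varphi-b}{v-b}\,vf\,db\le Z_G(w).
\]
\end{lemma}

\begin{proof}
The functions $vD$ and $bD$ are nonnegative and nondecreasing. Almost everywhere, their derivatives are at least $vf$ and $D+bf\ge\varphi f$, respectively. In particular $K-v(b)D(b)$ is at least the integral of $vf$ over $I\cap(b,\infty)$. It follows that $M_0\ge0$ and that, for $b\in I$,
\begin{equation}\label{eq:two}
M_0+\int_{\lb}^bvf\ge v(b)D(b),\qquad bD(b)\ge\int_{\lb}^b\varphi f .
\end{equation}

Let $S=\{b\in I:\varphi(b)\le wv(b)\}$, and put
\[
M(b)=M_0+\int_{S\cap(\lb,b)}vf,\qquad Y(b)=\int_{S\cap(\lb,b)}\varphi f .
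\]
Fix $b\in S$ and let $c=b/v(b)$. Then $c<w$, so $cv\le\varphi$ outside $S$. By \eqref{eq:two},
\begin{equation}\label{eq:mean}
cM(b)\ \ge\ bD(b)-c\int_{(\lb,b)\setminus S}vf\ \ge\ \int_{\lb}^b\varphi f-\int_{(\lb,b)\setminus S}\varphi f\ =\ Y(b).
\end{equation}

Now change variables to $x=M(b)$. This carries $vf\,db$ on $S$ to Lebesgue measure on an interval starting at $M_0$. Define $r=0$ on $(0,M_0]$, and $r(M(b))=\varphi(b)/v(b)$ for $b\in S$; the generalized inverse of $M$ makes this well defined almost everywhere. Then $r$ carries Lebesgue measure to the restriction of $G$ to $[0,w]$.

The running mean of $r$ at $M(b)$ is $Y(b)/M(b)$, which is at most $b/v(b)$ by \eqref{eq:mean}. Since $(r-\beta)/(1-\beta)$ is decreasing in $\beta$, we get $\theta(M(b))\ge(\varphi(b)-b)/(v(b)-b)$. Also $\theta=0$ on $(0,M_0]$. The claim follows from Lemma~\ref{lem:sort}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
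Fix a bidder $i$, write $g=g_i$, and let
\[
\Lambda_i(w)=\E\big[g(v_i)\,\ind{\iota=i,\ R\le w}\big].
\]
We will build a measure $G_i$ of mass at most $\E[g(v_i)\ind{\iota=i}]$ such that $\Lambda_i(w)\le Z_{G_i}(w)$ for all $w<1$.

\emph{Step 1: paths.} By parts (a) and (c) of Lemma~\ref{lem:cond} and independence,
\[
\Lambda_i(w)\le\int_J\E\big[\ind{b_i\le b}\,g(v_i)\,\ind{\varphi(b)\le wv_i}\,A(b,v_i)\,k(b,v_i)\big]\,db .
\]
By part (b), the types that bid at most $b$ are those with quantile at most $B_i(b)$. Write this quantile as $\omega B_i(b)$ with $\omega\in(0,1)$. For each $\omega$ define the following functions of $b\in J$:
\[
v_\omega=F_i^{-1}(\omega B_i),\qquad D_\omega=B_i\,A(b,v_\omega),\qquad k_\omega=k(b,v_\omega),\qquad f_\omega=D_\omega k_\omega\frac h{h_{-i}} .
\]
Since $h_{-i}/h=(\varphi-b)/(\varphi_i-b)$, the bound becomes
\begin{equation}\label{eq:paths}
\Lambda_i(w)\le\int_0^1\!\!\int_Jg(v_\omega)\,\ind{\varphi\le wv_\omega}\,\frac{\varphi-b}{\varphi_i-b}\,f_\omega\,db\,d\omega .
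\end{equation}

We check the hypotheses of Lemma~\ref{lem:path}. The function $v_\omega$ and all factors of $D_\omega$ are nondecreasing. If $B_j(b)<\gamma_j(v_\omega(b))$, then the factor $\min\{B_j,\gamma_j(v_\omega)\}$ equals $B_j$ on a right neighborhood of $b$. So the product rule gives $D_\omega'\ge D_\omega(h_i+k_\omega)$ almost everywhere. As $k_\omega\le h_{-i}$,
\[
f_\omega=D_\omega\Big(k_\omega+\frac{k_\omega}{h_{-i}}h_i\Big)\le D_\omega',\qquad
(\varphi-b)f_\omega=D_\omega\frac{k_\omega}{h_{-i}}\le D_\omega .
\]

\emph{Step 2: truncation.} Let $m(b)=F_i^{-1}(B_i(b))$. Then $v_\omega\le m$, and $m\le\varphi_i$ by Lemma~\ref{lem:structure}(c). Where $\varphi\le wv_\omega$ we also have $b<v_\omega$, and therefore
\begin{equation}\label{eq:layers}
\frac1{\varphi_i-b}\ \le\ \frac1m\cdot\frac m{m-b}\ \le\ \frac1m\cdot\frac{v_\omega}{v_\omega-b}
\ =\ \frac{v_\omega}{v_\omega-b}\int_0^\infty\ind{m(b)\le t}\,\frac{dt}{t^2}.
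\end{equation}
The set $I_t=\{b\in J:m(b)\le t\}=\{b\in J:B_i(b)\le F_i(t)\}$ is empty or an interval with left endpoint $\lb$. Suppose it is nonempty, and put
\[
u_{\omega,t}=F_i^{-1}(\omega F_i(t)),\qquad K_{\omega,t}=u_{\omega,t}\,F_i(t)\,\gamma(u_{\omega,t}).
\]
On $I_t$ we have $v_\omega\le u_{\omega,t}$. Because $A(b,v)\le\gamma(v)$, we also have $v_\omega D_\omega\le K_{\omega,t}$ there. Let $G_{\omega,t}$ be the measure of mass $K_{\omega,t}$ given by Lemma~\ref{lem:path} on $I_t$. It does not depend on $w$, and its explicit form shows that it is measurable in $(\omega,t)$. Substitute \eqref{eq:layers} into \eqref{eq:paths} and use the monotonicity of $g$. This gives
\[
\Lambda_i(w)\le\int_0^1\!\!\int g(u_{\omega,t})\,Z_{G_{\omega,t}}(w)\,\frac{dt}{t^2}\,d\omega ,
\]
where $t$ ranges over the positive numbers with $I_t\neq\emptyset$.

\emph{Step 3: merging.} Let $G_i=\iint g(u_{\omega,t})\,G_{\omega,t}\,t^{-2}\,dt\,d\omega$. For uniform $\omega$, the variable $u_{\omega,t}$ has the law of $v_i$ given $v_i\le t$. So the mass of $G_i$ is at most
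\[
\int_0^\infty\E\big[g(v_i)\,v_i\,\gamma(v_i)\,\ind{v_i\le t}\big]\frac{dt}{t^2}
\ \le\ \E[g(v_i)\gamma(v_i)]\ =\ \E[g(v_i)\ind{\iota=i}].
\]
Lemma~\ref{lem:merge} gives $\Lambda_i\le Z_{G_i}$, as required.

Finally, sum the measures $G_i$, divide by $\E[g_\iota(V)]$, and add mass at $1$ to obtain a distribution $G$. By Lemma~\ref{lem:merge} again, the reweighted law $\mu$ of $R$ satisfies $\mu[0,w]\le Z_G(w)$ for all $w<1$. By Lemma~\ref{lem:closure}, $\mu$ is a fringe law.
\end{proof}

\section{Proof of Corollary~\ref{cor:constants}}\label{sec:constants}

Let $\ell:[0,1]\to[0,\infty]$ be lower semicontinuous. By Theorem~\ref{thm:main}, the supremum of $\E[\ell(R)]$ over equilibria equals its supremum over fringe laws. So we may assume that $R$ has law $\Fr(G)$.

\begin{proof}[Proof of (i)]
Let $w=pe^{1-p}$, and let $c$ be the quantity in \eqref{eq:inner}. If $c=0$ then $Z_G(w)=0$. Otherwise put $y=\frac w{1-w}X_G(w)/c\ge1$. The log-sum inequality, applied to the integral in \eqref{eq:Z}, gives $Z_G(w)\le c\ln y$. By \eqref{eq:inner}, $c(y-w)/w=G[0,w]\le1$. The tangent to the logarithm at $e^{1-p}$ gives $\ln y\le p(y-w)/w$. Hence $Z_G(w)\le p$.

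Every step is an equality if $G$ has mass $(1-w)/(e^{1-p}-w)$ at $0$ and the rest at $w$. Apply this example to numbers slightly below $p$. Theorem~\ref{thm:main}(b) then gives equilibria in which $\Pr[R<pe^{1-p}]$ is arbitrarily close to $p$.
\end{proof}

\begin{proof}[Proof of (ii)]
Since $\theta\le r$, we have $\E[1/R]=1+\int_{\{r>0\}}\theta(1-r)/r\le2$. For $r(x)=\epsilon x^d$ we have $\beta=r/(d+1)$, so the integrand is at least $(1-\epsilon)d/(d+1)$. Let $\epsilon\to0$ and $d\to\infty$.
\end{proof}

\begin{proof}[Proof of (iii)]
Since $V$ is constant in a fringe auction, this now follows from \citet{JL23}. Here is a direct calculation. Assume $G$ is not the point mass at $1$. Let $N(x)=x(1-\beta(x))$, $c=N(1)$ and $t(x)=-\ln(1-\beta(x))$. Then $Nt'=(1-\beta)\theta$ and $N'=1-r=(1-\beta)(1-\theta)$. For every real $\kappa$, we have $\theta(1-\theta)\le\kappa^2\theta+(1-\kappa)^2(1-\theta)$. Taking $\kappa=\min\{1,\sqrt{c/(4N)}\}$ gives
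\[
\E[1-R]=\int_0^1(1-r)\theta\le\int_0^1\big(\kappa^2Nt'+(1-\kappa)^2N'\big)\le\frac c4\ln\frac1c+\frac c4(\ln4-1)\le e^{-2},
\]
because $u(\ln\frac1u-1)$ is maximized at $u=e^{-2}$.

The example of \citet{JL23} corresponds to $r=0$ on $(0,e^{-2})$ and $r(e^{2s-4})=1-se^{2-2s}$ for $s\in[1,2)$. There $N=s^2e^{-2}$ and $\theta=1-1/s$, so $\E[1-R]=\int\theta\,dN=e^{-2}$.
\end{proof}

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Let $\mu$ have quantile function $\rho$ and mass $p$ on $[0,1)$. If $p=0$, then $\mu$ is the fringe law of any point mass. So assume $p>0$, and let $r,\beta,\theta$ belong to $G$.

The set $U=\{x:\beta(x)<r(x)<1\}$ is an interval. The map $x\mapsto\int_{U\cap(0,x)}\theta$ is an increasing bijection from its interior to $(0,p_0)$, where $p_0\ge p$ is the mass of $\Fr(G)$ on $[0,1)$. This map carries $\theta\,dx$ to Lebesgue measure. Let $\xi_0$ be its inverse. The nondecreasing function $r\circ\xi_0$ carries Lebesgue measure to the restriction of $\Fr(G)$ to $[0,1)$. So the hypothesis gives $r\circ\xi_0\le\rho$ on $(0,p)$.

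For measurable $\xi$ on $(0,p)$ with $\xi_0\le\xi\le1$, define
\[
\beta_\xi(z)=1-\exp\Big(-\int_0^z\frac{dy}{\xi(y)}\Big),\qquad
(\Phi\xi)(z)=1-\int_z^p\frac{1-\beta_\xi(y)}{\rho(y)-\beta_\xi(y)}\,dy .
\]
The derivative of $-\ln(1-\beta(x))$ is $\theta(x)/x$. Hence $\beta_\xi\le\beta_{\xi_0}\le\beta\circ\xi_0<\rho$. The integrand in $\Phi\xi$ increases with $\beta_\xi$ and decreases with $\rho$, so it lies between $1$ and $1/\theta(\xi_0(y))$. The integral of the latter over $(z,p)$ is at most $1-\xi_0(z)$. Therefore $\xi_0\le\Phi\xi\le1$. Moreover $\Phi$ preserves order, since raising $\xi$ lowers $\beta_\xi$. The iterates of $\Phi$ starting from $\xi_0$ thus increase to a limit $\xi$, which is a fixed point by dominated convergence.

The fixed point is absolutely continuous, satisfies $\xi'=(1-\beta_\xi)/(\rho-\beta_\xi)\ge1$, and tends to $1$ at $p$. Define a nondecreasing function $\tilde r$ by $\tilde r=0$ on $(0,\xi(0+)]$ and $\tilde r(\xi(z))=\rho(z)$. Let $\tilde G$ be its distribution. We have $\beta_\xi(0+)=0$ and
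\[
(\xi\beta_\xi)'=\xi'\beta_\xi+1-\beta_\xi=\rho\,\xi' .
\]
So the running mean of $\tilde r$ at $\xi(z)$ is $\beta_\xi(z)$, and $\tilde\theta(\xi(z))=1/\xi'(z)$. It follows that $\Fr(\tilde G)$, restricted to $[0,1)$, is the image of Lebesgue measure on $(0,p)$ under $\rho$. That is, $\Fr(\tilde G)=\mu$.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:type}]
The point mass at $1$ is a limit of $q$-feasible laws with a small mass at $1/2$, so assume $p>0$. Positivity of $\Delta$ forces $p<1$. For a large integer $d$, replace $\rho$ by $\min\{1,(\lceil d\rho\rceil+1)/d\}$. This does not increase $p$. On the new range of $z$, it raises
\[
\frac{\Delta}{1-\rho}=\frac{(1-p)\rho}{1-\rho}-z
\]
by at least $(1-p)/d$. The new laws converge to the old one as $d\to\infty$. We may therefore assume that the law has finite support, and that the integral in \eqref{eq:feasible} is strictly below $\ln(1/q)$.

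For $z\in[0,p]$ put
\[
\hat L(z)=1-p+z,\qquad \hat H(z)=\exp\Big(-\int_z^p\frac{1-\rho}{\Delta}\Big),\qquad \xi=\hat H\hat L .
\]
Then $\hat H(0)>q$, and $\xi$ increases strictly to $1$. Define a simple distribution $G$ by $r=0$ on $(0,\xi(0))$ and $r(\xi(z))=\rho(z)$. Since $(1-\rho)\hat H=\Delta\hat H'$ and $\Delta=\rho\hat L-z$,
\[
(1-\rho)\xi'=\big((1-\rho)\hat L+\Delta\big)\hat H'=(1-p)\hat H' .
\]
Together with $\xi(0)=(1-p)\hat H(0)$, this gives $\int_0^{\xi(z)}(1-r)=(1-p)\hat H(z)$. So $\beta(\xi(z))=z/\hat L(z)$. In the fringe auction for $G$ we thus have $\lambda=p$, and at $b=z/\hat L(z)$ we have $L(b)=\hat L(z)$ and $H(b)=\hat H(z)$.

In that auction the strong bidder bids $\eta$ with probability $\hat H(0)(1-p)^{1/n}$, which exceeds $q$ for large $n$. With this bid she wins with probability $1-p$. Otherwise she loses to a bidder of value $\eta+\rho(z)$, with $z$ uniform on $(0,p)$.

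Now change her value on the event that she bids $\eta$. Lower it by $2\epsilon$ on a part of probability $q$, and by $\epsilon$ on the rest. Keep all bids as they are. For small $\epsilon$ she still has the highest value, and the bid $\eta$ is still optimal for her. Higher bids have become less attractive relative to $\eta$, and lower bids are excluded as in Lemma~\ref{lem:fringe}, since her value is at least $2\eta$. So we still have an equilibrium.

The type $v=1+\eta-\epsilon$ has positive probability, and $\Pr[v_i<v]=q$. As $\epsilon,\eta\to0$, the law of $R$ given this type converges to the prescribed law.
\end{proof}

\end{document}
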